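\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\Hr}{\mathsf{H}}
\newcommand{\hS}{\hat{S}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Stability of\\ Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) are often run on a graph that differs
slightly from the one used in training. Gama, Bruna and Ribeiro bounded
the resulting change in the output, for Lipschitz filters under absolute
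perturbations and for integral Lipschitz filters under relative
perturbations. Their proof expands every power of the perturbed shift
operator to first order and then resums the series. We prove the same
theorem, with the same constants, without any expansion. An eigenvector
of the original graph is an approximate eigenvector of the perturbed
graph, and one difference quotient turns its residual into the error of
the filter. The outcome is a single inequality that covers all three
cases of the theorem. In the absolute model the second-order term
disappears. In the relative model it becomes explicit, and an example
shows that its growth with the norm of the graph is unavoidable.
\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}

A useful representation of a signal should change little when the domain
of the signal is slightly deformed. Mallat proved that scattering
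transforms, which are convolutional networks with fixed wavelet filters,
have this property in Euclidean space \cite{Mallat}. For signals on a
graph the domain is described by a symmetric matrix $S$, convolutions
are functions $h(S)$ of this matrix, and a graph neural network (GNN)
alternates such convolutions with a pointwise nonlinearity. Deforming
the domain then means replacing $S$ with a nearby matrix $\hS$.

Gama, Bruna and Ribeiro proved that a perturbation of size $\eps$ moves
the output of a GNN of depth $L$ and width $F$ by at most
$\Delta LF^{L-1}\eps+\cO(\eps^2)$, and they gave the constant $\Delta$
in three cases \cite[Thm.~4, Prop.~3]{GBR}. Most of their work goes into
the estimate for a single filter. Each power $\hS^k$ is expanded to
first order, a lemma rewrites the perturbation in the eigenbasis of $S$,
and the resulting triple sums are resummed into derivatives and divided
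differences of $h$. The computation is carried out for absolute
perturbations and then adapted twice for relative ones.

The contribution of this paper is a proof in which all of this is
replaced by one exact identity (Thm.~\ref{thm:filter}). For an
eigenvector $v$ of $S$, we guess the point $\mu$ to which its eigenvalue
moves and write $h(t)=h(\mu)+q(t)(t-\mu)$. Then
\begin{equation}\label{eq:idea}
  h(\hS)v-h(\mu)v=q(\hS)\,(\hS-\mu I)v .
\end{equation}
The residual $(\hS-\mu I)v$ can be read off the perturbation model, and
the two conditions imposed on filters in \cite{GBR} are just the bounds
$|q(t)|\le C$ and $|q(t)(t+\mu)|\le 2C$. The three values of $\Delta$
follow from suitable guesses.

The proof in \cite{GBR} is presented at length in the notes
\cite{Notes}, and its bounds remain in use in their original form
\cite{GaoIsufi,SchmidtMateos}. An extension to algebraic neural networks
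works with Fr\'echet derivatives \cite{AlgNN}. One can also shorten the
resummation by quoting the Daleckii--Krein formula \cite[Ch.~V]{Bhatia},
which is that same computation stated as a theorem. Short direct
arguments are known for other bounds. Polynomial filters admit one in
terms of their coefficients \cite{Kenlay}. Lipschitz filters satisfy the
classical inequality
$\|h(\hS)-h(S)\|_{\mathrm F}\le C\|\hS-S\|_{\mathrm F}$ \cite{Kittaneh},
a version of which is applied to GNNs in \cite{Koke}. Closest to our
argument is the transferability inequality of Levie et al.\
\cite{Levie}, which treats one eigenvector at a time with a difference
quotient. In our setting it corresponds to \eqref{eq:idea} with $\mu$
the unperturbed eigenvalue. These bounds do not involve the integral
Lipschitz constant, and for relative perturbations their first-order
term grows with $\|S\|$.

We take the difference quotient from this line of work. From \cite{GBR}
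we keep the idea of separating the part of the error that is diagonal in
the eigenbasis of $S$, as well as the recursion over layers. What we add
is to base the quotient at a displaced eigenvalue, which makes the
separation exact, and to observe that the same quotient handles the
relative model. The only outside results we use are the spectral theorem
and elementary analysis.

Sec.~\ref{sec:filters} states the inequality for filters
(Thm.~\ref{thm:filter}) and its special cases (Cor.~\ref{cor:cases}).
Sec.~\ref{sec:gnn} passes to networks and states the stability theorem
(Thm.~\ref{thm:gnn}). Sec.~\ref{sec:disc} discusses the choice of $\mu$
and the second-order term, and Sec.~\ref{sec:concl} concludes. The
appendices contain the complete proofs.

%======================================================================
\section{Stability of Graph Filters}\label{sec:filters}

A graph on $N$ nodes is represented by its shift operator, a real
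symmetric matrix $S=V\Lambda V^\Hr$ with orthonormal eigenvectors
$v_1,\dots,v_N$ and eigenvalues $\lambda_1,\dots,\lambda_N$. We write
$\|\cdot\|$ for the Euclidean and operator norms and
$\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For any function
$f:\R\to\R$ and any real symmetric $T$, the matrix $f(T)$ is obtained by
applying $f$ to the eigenvalues of $T$. Thus sums and products of
functions become sums and products of matrices, and
\begin{equation}\label{eq:calculus}
  \|f(T)\|\le\sup_t|f(t)| .
\end{equation}
A \emph{filter} is a continuous function $h:\R\to[-1,1]$, which acts on
signals through $h(S)$. This includes the filters of \cite{GBR}, for
which $h$ is a power series and $h(S)=\sum_k h_kS^k$. The three
definitions below come from that paper.

\begin{definition}[Filter classes]\label{def:filters}
A filter $h$ is \emph{Lipschitz} with constant $C$ if, for all
$s,t\in\R$,
\begin{equation}\label{eq:lip}
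  |h(t)-h(s)|\le C|t-s| .
\end{equation}
It is \emph{integral Lipschitz} with constant $C$ if, for all
$s,t\in\R$,
\begin{equation}\label{eq:ilip}
  |t+s|\,|h(t)-h(s)|\le 2C|t-s| .
\end{equation}
\end{definition}

An integral Lipschitz power series is automatically Lipschitz with some
constant $K$. Indeed, $h'$ is bounded on $[-1,1]$ by continuity, and
elsewhere because \eqref{eq:ilip} gives $|th'(t)|\le C$. We therefore
lose nothing by taking all integral Lipschitz filters to have such a
constant $K$. It will enter only second-order terms.

\subsection{Graph Perturbations Modulo Permutation}\label{sec:perm}

Operators are compared up to a relabeling of the nodes. Let $\cP$ be the
set of $N\times N$ permutation matrices.

\begin{definition}[Distance modulo permutation]
For maps $\Psi,\hat\Psi:\R^N\to\R^N$, let
\begin{equation}\label{eq:dist}
  \|\Psi-\hat\Psi\|_\cP=\min_{P\in\cP}\,\sup_{\|x\|=1}
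  \|P^\Tr\Psi(x)-\hat\Psi(P^\Tr x)\| .
\end{equation}
For matrices this reads
$\|A-\hat A\|_\cP=\min_{P}\|P^\Tr AP-\hat A\|$.
\end{definition}

\begin{definition}[Perturbation models]\label{def:pert}
A shift operator $\hS$ is an \emph{absolute} or a \emph{relative}
perturbation of $S$ of size $\eps$ if, respectively,
\begin{align}
  P_0^\Tr\hS P_0&=S+E, \label{eq:abs}\\
  P_0^\Tr\hS P_0&=S+ES+SE, \label{eq:rel}
\end{align}
for some $P_0\in\cP$ and some matrix $E$ with $\|E\|\le\eps$.
\end{definition}

Neither $P_0$ nor $E$ has to be optimal. Since
$h(P^\Tr TP)=P^\Tr h(T)P$, replacing $\hS$ with $P_0^\Tr\hS P_0$ only
reindexes the minimum that defines $\|h(S)-h(\hS)\|_\cP$. From now on we
make this replacement, so that $P_0=I$. A bound on $\|h(S)-h(\hS)\|$ is
then also a bound on the distance modulo permutation.

\subsection{Effect of Absolute and Relative Perturbations}

The two models obey the same inequality. It has one free parameter
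$m_i$ for each eigenvector, which should be thought of as a guess that
$Ev_i\approx m_iv_i$.

\begin{theorem}[Filter stability]\label{thm:filter}
Let $\hS$ be a perturbation of $S$ of size $\eps$. If it is absolute,
let $h$ be Lipschitz with constant $C$ and set $\kappa=C$. If it is
relative, let $h$ be integral Lipschitz with constant $C$ and set
$\kappa=2C+4K\|S\|\eps$. Take any $m_1,\dots,m_N\in[-\eps,\eps]$ and put
$r_i=(E-m_iI)v_i$. Then
\begin{equation}\label{eq:main}
  \|h(\hS)-h(S)\|\le\kappa\Big[\max_i|m_i|
  +\Big(\sum_{i}\|r_i\|^2\Big)^{1/2}\Big].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

Choosing for $m_i$ the eigenvalues of $E$, a constant, or zero gives the
following bounds.

\begin{corollary}\label{cor:cases}
In the setting of Thm.~\ref{thm:filter}:
\begin{enumerate}[(a)]
\item If $E=UMU^\Hr$ with $U$ unitary and $M$ diagonal, and
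$\delta=(\|U-V\|+1)^2-1$, then
\begin{equation}\label{eq:delta}
  \|h(\hS)-h(S)\|\le\kappa(1+\delta\sqrt N)\,\eps .
\end{equation}
\item If, for $c=\|E\|$ or for $c=-\|E\|$,
\begin{equation}\label{eq:struct}
  \|E-cI\|\le\eps\|E\|,
\end{equation}
then $\|h(\hS)-h(S)\|\le\kappa(1+\eps\sqrt N)\,\eps$.
\item In all cases,
$\|h(\hS)-h(S)\|\le\kappa\|E\|_{\mathrm F}\le\kappa\sqrt N\,\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

The number $\delta\le 8$ is the eigenvector misalignment of \cite{GBR},
and \eqref{eq:struct} is the structural constraint used there,
multiplied through by $\|E\|$. Part (a) gives \cite[Thms.~1 and 2]{GBR},
the first of them with no remainder, and part (b) gives
\cite[Thm.~3]{GBR}. Part (c) replaces the worst-case factor $1+8\sqrt N$
with $\sqrt N$. In the absolute model (c) is already known, as it
follows from the Frobenius inequality \cite{Kittaneh,Koke}.

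%======================================================================
\section{Stability of Graph Neural Networks}\label{sec:gnn}

Consider $L$ layers, with widths $F_0=F_L=1$ and
$F_1=\dots=F_{L-1}=F$. Starting from $x_0^1=x$, a GNN with filters
$h_\ell^{fg}$ computes
\begin{equation}\label{eq:gnn}
  x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}
  h_\ell^{fg}(S)\,x_{\ell-1}^g\Big),\quad f=1,\dots,F_\ell,
\end{equation}
and returns $\Phi(S,x)=x_L^1$. The nonlinearity acts entrywise and
satisfies
\begin{equation}\label{eq:sigma}
  |\sigma(t)-\sigma(s)|\le|t-s|,\qquad\sigma(0)=0 .
\end{equation}
An entrywise map commutes with permutations, so
$\Phi(P^\Tr SP,P^\Tr x)=P^\Tr\Phi(S,x)$. Hence the reduction to $P_0=I$
also leaves $\|\Phi(S,\cdot)-\Phi(\hS,\cdot)\|_\cP$ unchanged.

\begin{remark}[Normalization]
The condition $\sigma(0)=0$ is not displayed in \cite{GBR}, but it is
used in Appendix~E of that paper to bound the norms of the features.
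The theorem is false without it. Take $S=0$, $\hS=\eps I$, $L=2$, $F=1$,
the filters $h_1=0$ and $h_2=\sin$, and $\sigma(t)=t+3$. Each filter
moves by at most $\eps$, so the bound would be $2\eps+\cO(\eps^2)$. But
the outputs are the constant vectors with entries $3$ and $3+3\sin\eps$.
\end{remark}

\subsection{Propagation of Errors Through the Layers}

The passage from filters to networks is the recursion of \cite{GBR},
which takes a few lines if one tracks sums of feature norms.

\begin{proposition}\label{prop:layers}
If $\|h(\hS)-h(S)\|\le\eta$ for every filter $h$ of the GNN, then for
all $x$,
\begin{equation}
  \|\Phi(\hS,x)-\Phi(S,x)\|\le LF^{L-1}\eta\,\|x\| .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:gnn}.\end{proof}

\subsection{Stability of GNNs to Graph Perturbations}

We can now state the theorem of Gama, Bruna and Ribeiro
\cite[Thm.~4, Prop.~3]{GBR}. As in their paper, the constant in
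$\cO(\eps^2)$ may depend on the graph $S$ and on the network. It does
not depend on $E$ or on the input.

\begin{theorem}[GNN stability]\label{thm:gnn}
Let $\hS$ be an absolute or relative perturbation of $S$ of size $\eps$,
and let $\Phi$ be as in \eqref{eq:gnn}--\eqref{eq:sigma}. The bound
\begin{equation}\label{eq:gnnbound}
  \|\Phi(S,\cdot)-\Phi(\hS,\cdot)\|_\cP
  \le\Delta LF^{L-1}\eps+\cO(\eps^2)
\end{equation}
holds whenever every filter $h$ of the GNN satisfies
\begin{equation}\label{eq:hyp}
  \|h(S)-h(\hS)\|_\cP\le\Delta\eps .
\end{equation}
It also holds, without assuming \eqref{eq:hyp}, in the following cases,
where $\delta$ is as in Cor.~\ref{cor:cases}(a).
\begin{enumerate}[(i)]
\item The perturbation is absolute with $E=UMU^\Hr$, the filters are
Lipschitz with constant $C$, and $\Delta=C(1+\delta\sqrt N)$.
\item The perturbation is relative with $E=UMU^\Hr$, the filters are
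integral Lipschitz with constant $C$, and $\Delta=2C(1+\delta\sqrt N)$.
\item The perturbation is relative and satisfies \eqref{eq:struct}, the
filters are integral Lipschitz with constant $C$, and $\Delta=2C$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gnn}.\end{proof}

In (i)--(iii) the proof gives explicit bounds that are valid for every
$\eps$, and in (i) the remainder is zero. Note also that \eqref{eq:hyp}
allows each filter its own permutation, whereas the argument in
\cite{GBR} uses one labeling for all of them. Under that reading the
first assertion is Prop.~\ref{prop:layers} with $\eta=\Delta\eps$. We
prove it as stated, by checking that for small $\eps$ one permutation is
optimal for all the filters.

%======================================================================
\section{Discussions}\label{sec:disc}

\noindent{\bf The displaced eigenvalue.}
The relative perturbation $E=\eps I$ dilates the graph to
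$\hS=(1+2\eps)S$. If the difference quotients are based at the old
eigenvalues, that is, if $m_i=0$, then all $N$ vectors $r_i$ have norm
$\eps$ and \eqref{eq:main} pays a factor $\sqrt N$. With $m_i=\eps$ they
are based at the new eigenvalues $(1+2\eps)\lambda_i$, every $r_i$
vanishes, and the factor is gone. In \cite{GBR} the first-order
expansion serves to isolate this motion of the eigenvalues. Moving the
base point does the same job exactly, which is why the proof of
Thm.~\ref{thm:filter} needs no series, no derivatives, and no special
treatment of repeated eigenvalues.

\medskip\noindent{\bf The second-order term.}
In the relative model our bounds contain a term proportional to
$\|S\|\eps^2$. Such a term is necessary, even for two nodes and a fixed
filter. Let $h(t)=e^{-t^2}$. The function $th(t)$ is Lipschitz with
constant $1$, so the identity
\begin{align*}
  (t+s)\big(h(t)-h(s)\big)={}&2\big(th(t)-sh(s)\big)\\
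  &-(t-s)\big(h(t)+h(s)\big)
\end{align*}
shows that $h$ is integral Lipschitz with $C=2$. Take
\begin{equation*}
  S=\frac1{2\eps^2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
  E=\diag(\eps,-\eps),
\end{equation*}
so that $\|S\|\eps^2=1$. The eigenvalues of $\hS=S+ES+SE$ are
$(1\pm\sqrt{1+4\eps^2})/(2\eps^2)$, which tend to $+\infty$ and $-1$ as
$\eps\to0$. Hence $\|h(\hS)\|\to1/e$, while $\|h(S)\|=h(0)=1$. It
follows that $\|h(S)-h(\hS)\|_\cP\ge1-1/e-o(1)$, although the
first-order term $2C(1+\delta\sqrt2)\eps$ tends to zero. The
coefficient of $\eps^2$ must therefore grow at least linearly in $\|S\|$
along these graphs. Stability to relative perturbations is uniform over
graphs of a given size only to first order.

%======================================================================
\section{Conclusions}\label{sec:concl}

We derived the stability theorem of Gama, Bruna and Ribeiro from one
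identity, which expresses the error of a filter on an eigenvector
through a residual and a difference quotient. The absolute and relative
models are handled together, and the misalignment constant and the
structural constraint enter only through the choice of free parameters.
The bounds are nonasymptotic and do not require analytic filters. We
have not tried to optimize their dependence on the number of nodes or
on the width of the network.

%======================================================================
\appendices

\section{Stability under Absolute and Relative Perturbations}
\label{app:filter}

\begin{proof}[Proof of Thm.~\ref{thm:filter}]
Fix $i$ and drop it from $\lambda_i,v_i,m_i,r_i$. Set
\begin{align*}
  B&=I, & \mu&=\lambda+m &&\text{(absolute)},\\
  B&=S+\lambda I, & \mu&=\lambda+2m\lambda &&\text{(relative)}.
\end{align*}
Since $Sv=\lambda v$, in both models $\hS v=\lambda v+BEv$ and
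$\mu v=\lambda v+mBv$. Therefore
\begin{equation*}
  (\hS-\mu I)v=Br,\qquad (S-\mu I)v=-mBv .
\end{equation*}
Define $q$ by $h(t)=h(\mu)+q(t)(t-\mu)$ and $q(\mu)=0$. Evaluating this
at $\hS$ and at $S$, applying both to $v$, and subtracting gives
\begin{equation}\label{eq:identity}
  \big(h(\hS)-h(S)\big)v=m\,q(S)Bv+q(\hS)Br .
\end{equation}

We claim that $\|q(T)B\|\le\kappa$ for $T\in\{S,\hS\}$. In the absolute
model this is \eqref{eq:calculus}, because $|q|\le C$. In the relative
model we have $|q(t)(t+\mu)|\le2C$ by \eqref{eq:ilip}, and $|q|\le K$.
Write
\begin{equation*}
  q(T)B=q(T)(T+\mu I)+q(T)(S-T-2m\lambda I).
\end{equation*}
Both $\|S-T\|$ and $|2m\lambda|$ are at most $2\|S\|\eps$, so
\eqref{eq:calculus} bounds the two terms by $2C$ and $4K\|S\|\eps$. This
proves the claim.

The vector $q(S)Bv$ is a multiple of $v$. Hence \eqref{eq:identity} has
the form $(h(\hS)-h(S))v_i=\alpha_iv_i+w_i$, with
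$|\alpha_i|\le\kappa|m_i|$ and $\|w_i\|\le\kappa\|r_i\|$. For a unit
vector $x=\sum_i\tilde x_iv_i$, orthonormality gives
$\|\sum_i\tilde x_i\alpha_iv_i\|\le\max_i|\alpha_i|$, and the
Cauchy--Schwarz inequality gives
$\|\sum_i\tilde x_iw_i\|\le(\sum_i\|w_i\|^2)^{1/2}$. Adding these yields
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cases}]
(a) We may assume that $M$ is real, since averaging \eqref{eq:abs} or
\eqref{eq:rel} with its conjugate transpose replaces $M$ with its real
part. Take $m_i=M_{ii}$ and let $u_i$ be the $i$th column of $U$. Then
$(E-m_iI)u_i=0$, so
\begin{equation*}
  \|r_i\|=\|(E-m_iI)(v_i-u_i)\|\le2\eps\|U-V\|\le\delta\eps .
\end{equation*}
(b) Take $m_i=c$. Then $\|r_i\|\le\eps^2$ by \eqref{eq:struct}.

\noindent(c) Take $m_i=0$. Then
$\sum_i\|r_i\|^2=\|E\|_{\mathrm F}^2\le N\eps^2$.

\noindent In each case, substitute into \eqref{eq:main}.
\end{proof}

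\section{Stability of Graph Neural Networks}\label{app:gnn}

\begin{proof}[Proof of Prop.~\ref{prop:layers}]
Let $\hat x_\ell^f$ be the features computed on $\hS$, and put
$a_\ell=\sum_f\|x_\ell^f\|$ and
$d_\ell=\sum_f\|\hat x_\ell^f-x_\ell^f\|$. Filter matrices have norm at
most $1$, so
$\|h(\hS)\hat y-h(S)y\|\le\|\hat y-y\|+\eta\|y\|$ for all $y,\hat y$.
With \eqref{eq:gnn} and \eqref{eq:sigma} this gives
\begin{equation*}
  a_\ell\le F_\ell\,a_{\ell-1},\qquad
  d_\ell\le F_\ell\,(d_{\ell-1}+\eta\,a_{\ell-1}).
\end{equation*}
Since $a_0=\|x\|$ and $d_0=0$, induction yields
$a_\ell\le F_1\cdots F_\ell\|x\|$ and
$d_\ell\le\ell\eta F_1\cdots F_\ell\|x\|$. Take $\ell=L$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gnn}]
By Prop.~\ref{prop:layers}, the left side of \eqref{eq:gnnbound} is at
most $LF^{L-1}\eta$, where $\eta$ is the largest value of
$\|h(\hS)-h(S)\|$ over the filters of the GNN. It suffices to show that
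$\eta\le\Delta\eps+\cO(\eps^2)$. In cases (i), (ii) and (iii),
Cor.~\ref{cor:cases} gives, respectively,
\begin{align*}
  \eta&\le C(1+\delta\sqrt N)\,\eps,\\
  \eta&\le(2C+4K\|S\|\eps)(1+\delta\sqrt N)\,\eps,\\
  \eta&\le(2C+4K\|S\|\eps)(1+\eps\sqrt N)\,\eps,
\end{align*}
where $K$ is a common Lipschitz constant of the filters. As
$\delta\le8$, these have the required form.

Now assume \eqref{eq:hyp}. There are finitely many filters and
permutations, so there is a $\gamma>0$ such that every matrix
$P^\Tr h(S)P$ either equals $h(S)$ or lies at distance at least
$2\gamma$ from it. The map $T\mapsto h(T)$ is continuous, being by
\eqref{eq:calculus} a locally uniform limit of polynomials, and
$\|\hS-S\|\le\max(1,2\|S\|)\eps$. Hence $\eta\le\gamma$ whenever
$\eps\le\eps_0$, where $\eps_0>0$ depends only on $S$ and the filters.
For such $\eps$, every relabeling of $h(S)$ other than $h(S)$ itself is
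at distance at least $\gamma\ge\eta$ from $h(\hS)$. Thus $P=I$ attains
the minimum in \eqref{eq:hyp} for every filter, and $\eta\le\Delta\eps$.
For $\eps>\eps_0$ we have $\eta\le2\le2\eps^2/\eps_0^2$.
\end{proof}

%======================================================================
\end{document}
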